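# The Noise in Stochastic Gradient Descent Cannot Be Accelerated: Optimal Large-Batch Approximation of SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise shapes the model that small-batch Stochastic Gradient Descent (SGD) returns. A common hope is that large-batch training with suitably injected noise can return the same model in far fewer steps. We determine how many steps this takes. Consider $K$ iterations of SGD with learning rate $\eta$ on convex $\beta$-smooth losses, and let $\tau=\eta K$. A large-batch step may compute the gradients of all examples at one point. We prove that gradient methods need $\Theta(\min\{K,\beta\tau/\varepsilon\})$ such steps, in the worst case, to reproduce the distribution of the SGD output to relative accuracy $\varepsilon$. 1) The rate is attained by a new variant of Multiplicative SGD, which adds one small-batch correction to each step of the linear scaling rule. 2) No choice of batch size, momentum or reweighting of examples improves it. 3) Up to logarithms, the lower bound holds for arbitrary randomized algorithms, even if they only have to match one test loss. In contrast, noise-free gradient descent can be reproduced in $O(\sqrt{\beta\tau})$ steps at any fixed accuracy.

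## 1 Introduction

Large batches make training fast, but they often yield models that test worse than those of small-batch SGD [9]. The usual explanation is that sampling noise moves the parameters in directions that the training loss barely constrains [3, 12]. A larger batch weakens this noise and so changes the solution.

One line of work tries to restore the noise. The linear scaling rule [7] increases the learning rate together with the batch size, and is justified for small learning rates by diffusion approximations [10, 11]. Other methods inject structured noise [19]. Wu, Hu, Xiong, Huan and Zhu [21] organized such methods into the family of Multiplicative SGD (M-SGD), in which each update is the matrix of per-example gradients times a random weight vector. In their experiments, suitable weights let large batches recover the test accuracy of small ones. They left open whether this leads to an algorithm with the speed of large batches and a guarantee of generalizing like SGD.

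A second line of work suggests that the speedup could be large. Linear scaling stops when the learning rate reaches $1/\beta$, that is, at about $\beta\tau$ steps. Momentum extends the range of useful batch sizes [6, 14, 17], and on smooth convex problems accelerated mini-batch methods attain the worst-case risk bound of SGD in about $\sqrt{\beta\tau}$ steps [5]. Matching a risk bound, however, is different from finding the model that SGD finds.

Existing lower bounds do not decide whether acceleration and noise injection can be combined. The bound of [1] concerns non-smooth losses and methods that see only the averaged gradient. The bound of [4] concerns pathwise approximation of underdamped Langevin dynamics on a fixed time interval.

We show that in general they cannot be combined, and we find the optimal number of steps. Our contributions are as follows.

**Result I** - M-SGD with a random midpoint reproduces SGD to relative accuracy $\varepsilon$ in $O(\beta\tau/\varepsilon)$ steps. The guarantee is pathwise and free of the dimension, and the algorithm uses at most twice as many example gradients as SGD.

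**Result II** - A method that ignores the noise can reproduce gradient descent (GD) in $O(\sqrt{\beta\tau})$ steps at fixed accuracy. This follows from classical tools and serves as the benchmark.

**Result III** - Our main result is that every method whose iterates lie in the span of the observed per-example gradients needs $\Omega(\min\{K,\beta\tau/\varepsilon\})$ steps, even to match SGD in distribution. Hence Result I is optimal in all its parameters.

**Result IV** - Up to logarithmic factors, the same number of steps is needed by any randomized algorithm, with any local information about the losses, to match the expected value of one test loss.

## 2 Large-Batch Approximation of SGD

Let $\ell_1,\dots,\ell_N:\mathbb R^D\to\mathbb R$ be the losses of the training examples and let $L$ be their mean. The gradient matrix $\nabla\mathcal L(\theta)\in\mathbb R^{D\times N}$ has columns $\nabla\ell_i(\theta)$. A *problem* consists of such losses and an initial point $\theta_0$. We assume that each $\ell_i$ is convex with $\beta$-Lipschitz gradient, and that

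$$\Delta:=L(\theta_0)-\inf L<\infty,\qquad \sigma^2:=\sup_\theta\frac1N\sum_{i=1}^N|\nabla\ell_i(\theta)-\nabla L(\theta)|^2<\infty .$$

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. The letters $c,C$ denote positive absolute constants.

**SGD** In the multiplicative form of [21], SGD with batch size $b$ is

$$\theta_{t+1}=\theta_t-\eta\,\nabla\mathcal L(\theta_t)\,\mathcal W_t,\qquad t=0,\dots,K-1. \tag{1}$$

The M-Noise $\mathcal W_t\in\mathbb R^N$ lists the frequencies of the examples in $b$ fresh uniform draws with replacement. We put $\tau=\eta K$ and assume $\eta\beta\le1\le\beta\tau$ throughout.

**Two length scales** Define

$$\nu^2=\frac{\eta^2\sigma^2K}{b},\qquad R^2=2\tau\Delta+\nu^2 .$$

The scale $R$ bounds how far SGD travels, and $\nu$ bounds the effect of its noise.

**Proposition 1. (Scales of SGD)** *Let $\theta^{\rm gd}_K$ be the output of GD with the same $\theta_0,\eta,K$. Then $\mathbb E|\theta_K-\theta_0|^2\le R^2$ and $\mathbb E|\theta_K-\theta_K^{\rm gd}|^2\le\nu^2$.*

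The proof is in Appendix A.1.

**Large-batch methods** A large-batch method is a randomized algorithm that knows $\theta_0,\beta,\eta,b,K$. In each *step* it chooses one point $\theta$ and receives the whole matrix $\nabla\mathcal L(\theta)$ and the values of the losses. At the end it outputs a point $\hat\theta$. The batch size and all other computation are free.

It is a *span method* if every query, and the output, lies in the linear span of $\theta_0$ and the columns received so far. This class contains M-SGD with any weights, which may be signed, correlated in time or chosen adaptively. It also allows any learning rate schedule, momentum, weight decay and averaging.

**Approximation error** We compare $\hat\theta$ with SGD through test losses:

$$\operatorname{err}(\hat\theta)=\sup_{f\ 1\text{-Lipschitz}}\big|\mathbb Ef(\hat\theta)-\mathbb Ef(\theta_K)\big| .$$

This is the Wasserstein-1 distance between the two distributions. A method has *relative accuracy* $\varepsilon$ if $\operatorname{err}(\hat\theta)\le\varepsilon R$.

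## 3 M-SGD with a Random Midpoint Reproduces SGD

This section gives Result I. The M-Noise does not depend on the parameters, so the weights of $n$ consecutive iterations can be drawn together and added. One step with the summed weights is the linear scaling rule. That step ignores the motion of the parameters within the $n$ iterations. Algorithm 1 estimates the effect of this motion from a single mini-batch, chosen at random.

**Algorithm 1** Midpoint M-SGD

1. **Input:** $\theta_0,\eta,b,K$ and a window length $n$. Set $X=\theta_0$.
2. Split $\{0,\dots,K-1\}$ into consecutive windows of length $n$, the last possibly shorter.
3. **For** each window $I$ in order, draw $(\mathcal W_t)_{t\in I}$ and an independent uniform $t^*\in I$, and compute

$$P=X-\eta\nabla\mathcal L(X)\sum_{t\in I,\ t<t^*}\mathcal W_t,$$

$$X\leftarrow X-\eta\nabla\mathcal L(X)\sum_{t\in I}\mathcal W_t-\eta|I|\,\big(\nabla\mathcal L(P)-\nabla\mathcal L(X)\big)\mathcal W_{t^*}.$$

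4. **Output:** $\hat\theta=X$.

The random midpoint comes from Shen and Lee's work on sampling [18], and the correction is a gradient difference of the kind used for variance reduction [8]. Algorithm 1 is a span method. Each window takes two steps and at most $(|I|+1)b$ example gradients.

**Theorem 1. (Strong approximation of SGD)** *Run Algorithm 1 and SGD with the same M-Noise. If $n\eta\beta\le1/4$, then*

$$\mathbb E|\hat\theta-\theta_K|^2\le20\,(n\eta\beta)^2R^2 .$$

*Consequently, relative accuracy $\varepsilon\in(0,1)$ is attained in $O(\min\{K,\beta\tau/\varepsilon\})$ steps.*

The proof is in Appendix A.2. It uses convexity to absorb the error of the predicted point $P$, so no factor growing with $\tau$ multiplies $R^2$.

## 4 Gradient Descent Can Be Accelerated

This section gives Result II. A long stretch of GD is close to one proximal step, which is a discrete form of the error estimates in [16]. A proximal step can in turn be computed by Nesterov's method [15].

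**Proposition 2. (Fast approximation without noise)** *For $\varepsilon\in(0,1)$ there is a span method with*

$$O\Big(\big(\sqrt{\beta\tau}/\varepsilon+\varepsilon^{-2}\big)\log(2/\varepsilon)\Big)$$

*steps whose output satisfies $|\hat\theta-\theta^{\rm gd}_K|\le\varepsilon R$. Hence $\operatorname{err}(\hat\theta)\le\nu+\varepsilon R$.*

The proof is in Appendix A.3. The purpose of noise injection is to remove the term $\nu$. We show next that this cannot be done at the accelerated rate.

## 5 SGD Cannot Be Accelerated

### 5.1 A sharp lower bound for span methods

Here we give Result III.

**Theorem 2. (Lower bound for span methods)** *There is an absolute constant $c>0$ with the following property. For all $\beta,\eta,b,K$ with $\eta\beta\le1\le\beta\tau$ and all $0<\varepsilon\le c$, there is a problem with $N=O((\beta\tau)^2/\varepsilon^4)$ and $R\le2\nu$ on which every span method with at most*

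$$c\min\{K,\beta\tau/\varepsilon\}$$

*steps has $\operatorname{err}(\hat\theta)>\varepsilon R$.*

The proof is in Appendix A.4. The parameter is a pair $(x,Y)$ of a vector and a symmetric matrix, and the sampling noise acts only on $x$. As $x$ fluctuates, the gradient adds rank-one matrices to $Y$, in a new direction about every $\varepsilon/\beta$ units of time. SGD therefore ends with a matrix that has about $\beta\tau/\varepsilon$ significant eigenvalues. A large-batch step adds at most one direction, whatever its batch size.

Theorems 1 and 2 together determine the complexity.

**Corollary 1. (Optimal number of steps)** *For $0<\varepsilon\le c$, the least number of steps with which a span method attains relative accuracy $\varepsilon$ on all problems is $\Theta(\min\{K,\beta\tau/\varepsilon\})$.*

**Remark:** 1) On the problem of Theorem 2 with $\varepsilon=c$, ignoring the noise gives error $2\nu$ in $O(\sqrt{\beta\tau})$ steps, while error $c\nu$ requires $\Omega(\beta\tau)$ steps. Between these two budgets, no injected noise improves on no noise by more than a constant factor. 2) Algorithm 1 gives linear speedup up to batch size of order $b\max\{1,\varepsilon/(\eta\beta)\}$. In the worst case, larger batches save only a constant factor more.

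### 5.2 Arbitrary algorithms and a single test loss

Here we give Result IV. Coordinate-wise adaptive methods and second-order methods need not be span methods. To cover them, we let each step return *any local information*: anything determined by the losses on an arbitrarily small neighborhood of the query.

**Theorem 3. (Lower bound for all methods)** *Let $\eta\beta\le1$, $\beta\tau\ge20$, $b\ge1$ and $\rho>0$. Let $\varepsilon\in(0,1)$ and $\Lambda=\log(\beta\tau/\varepsilon)$ satisfy $\varepsilon\Lambda^5\le c$. In a sufficiently large dimension there is a random problem with $N\le(\beta\tau/\varepsilon)^C$, together with a test loss $f:\mathbb R^D\to[0,1]$ of Lipschitz constant at most $1/(\varepsilon R)$, such that*

$$\mathbb Ef(\theta_K)\le0.1\qquad\text{and}\qquad\mathbb Ef(\hat\theta)\ge0.8 .$$

*The second bound holds for every randomized method with local information whose queries and output have norm at most $\rho$ and which takes at most $c\min\{K,\beta\tau/(\varepsilon\Lambda^5)\}$ steps. The expectations include the draw of the problem.*

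The proof is in Appendix A.5. The function $f$ is the ramp loss of a linear classifier on a set of orthonormal test inputs. We hide these inputs by the standard device of a random rotation and flat regions of the loss, as in [20]. By Theorem 1, midpoint M-SGD reaches test loss $0.2$ on the same problem in $O(\min\{K,\beta\tau/\varepsilon\})$ steps.

## 6 Discussions and Conclusions

On smooth convex problems, the large-batch question of [21] has a precise answer. A method of M-SGD type can be guaranteed to match every Lipschitz test loss of small-batch SGD, using $O(\beta\tau/\varepsilon)$ steps. No span method can give that guarantee with fewer steps, up to a constant, although GD admits a quadratic speedup. The lower bounds also apply to any larger class of smooth losses, including non-convex ones.

The lower bounds are worst-case statements, and their constants are not optimized. They concern agreement with SGD on a test loss that differs from the training objective, so they are consistent with the excess risk bounds for accelerated methods [5]. They count query points, and do not bound the number of rounds of algorithms that evaluate many parameter vectors in parallel, such as [2, 13]. We have not determined whether the logarithms in Theorem 3 are necessary. The upper bound uses convexity, and we have not tested Algorithm 1 on deep networks.

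## A Proofs Omitted from the Main Paper

Write $\mathcal B(\theta',\theta)=L(\theta')-L(\theta)-\langle\nabla L(\theta),\theta'-\theta\rangle\ge0$. We use the following standard inequalities for a convex function with $\beta$-Lipschitz gradient [15]:

$$|\nabla L(\theta)-\nabla L(\theta')|^2\le2\beta\,\mathcal B(\theta,\theta'),\qquad |\nabla L(\theta)|^2\le2\beta\,(L(\theta)-\inf L),$$

and cocoercivity, $|\nabla L(\theta)-\nabla L(\theta')|^2\le\beta\langle\nabla L(\theta)-\nabla L(\theta'),\theta-\theta'\rangle$.

**Lemma 1. (A step with a misplaced gradient)** *For $\eta\beta\le1$ and all $\theta,\theta',q$,*

$$\big|(\theta-\eta\nabla L(\theta))-(\theta'-\eta\nabla L(q))\big|^2\le|\theta-\theta'|^2+2\eta\,\mathcal B(\theta',q).$$

*Proof.* Expand the square and use

$$\langle\nabla L(\theta)-\nabla L(q),\theta-\theta'\rangle=\mathcal B(\theta',\theta)+\mathcal B(\theta,q)-\mathcal B(\theta',q)$$

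together with $\eta^2|\nabla L(\theta)-\nabla L(q)|^2\le2\eta\,\mathcal B(\theta,q)$. ∎

### A.1 Proof of Proposition 1

An SGD iteration is a GD iteration plus a conditionally centered vector of second moment at most $\eta^2\sigma^2/b$. By convexity,

$$|\theta-\eta\nabla L(\theta)-\theta_0|^2\le|\theta-\theta_0|^2+2\eta(L(\theta_0)-L(\theta))+2\eta(L(\theta)-\inf L)=|\theta-\theta_0|^2+2\eta\Delta .$$

Summing over the $K$ iterations gives the first bound. Lemma 1 with $q=\theta'$ shows that the GD map is nonexpansive, which gives the second. ∎

### A.2 Proof of Theorem 1

Condition on all the weights. Put $s=\eta\beta$ and $g_t(\theta)=\eta\nabla\mathcal L(\theta)\mathcal W_t$. Since $\mathcal W_t$ is a probability vector, $g_t$ is the $s$-Lipschitz gradient of a convex function.

**One window.** Let $I$ start at $t_0$ and end at $t_1-1$. Let $X$ and $X'$ be the states of the algorithm before and after it. All sums below run over indices in $I$. Define

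$$P_t=X-\sum_{v<t}g_v(X),\qquad c_t=g_t(P_t)-g_t(X),\qquad d_t=g_t(P_t)-g_t(\theta_t),$$

$$e_t=X-\theta_{t_0}-\sum_{v<t}d_v,\qquad C_t=\sum_{v<t}c_v .$$

Write $\|c\|^2=\sum_t|c_t|^2$, $\|d\|^2=\sum_t|d_t|^2$ and $A_I^2=\sum_t|\theta_t-\theta_{t_0}|^2$. Since $g_t(X)-g_t(\theta_t)=d_t-c_t$, we have

$$P_t-\theta_t=e_t+C_t,\qquad X'-\theta_{t_1}=e_{t_1}-\Big(|I|\,c_{t^*}-\sum_tc_t\Big).$$

The last bracket has mean zero over $t^*$ and second moment at most $n\|c\|^2$.

Cocoercivity gives $\langle d_t,P_t-\theta_t\rangle\ge|d_t|^2/s$. Using also $s\le1$ and $2\langle d_t,C_t\rangle\le|d_t|^2/(2s)+2s|C_t|^2$, we get

$$|e_{t+1}|^2=|e_t|^2-2\langle d_t,P_t-\theta_t\rangle+2\langle d_t,C_t\rangle+|d_t|^2\le|e_t|^2-\frac{|d_t|^2}{2s}+2s|C_t|^2 .$$

By Cauchy–Schwarz, $2s\sum_t|C_t|^2\le sn^2\|c\|^2\le n\|c\|^2$. Hence

$$\mathbb E_{t^*}|X'-\theta_{t_1}|^2\le|X-\theta_{t_0}|^2-\frac{\|d\|^2}{2s}+2n\|c\|^2 . \tag{2}$$

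Next, $|c_t|\le s|P_t-X|$ and $P_t-X=\theta_t-\theta_{t_0}-\sum_{v<t}(d_v-c_v)$. Therefore

$$\|c\|\le sA_I+sn(\|c\|+\|d\|).$$

Since $sn\le1/4$, this gives $\|c\|\le(4sA_I+\|d\|)/3$, and so $2n\|c\|^2\le8ns^2A_I^2+\|d\|^2/(9s)$. Substitute this in (2) and sum over the windows:

$$\mathbb E|\hat\theta-\theta_K|^2\le8ns^2\sum_I\mathbb EA_I^2 . \tag{3}$$

**Motion of SGD within the windows.** Split $\theta_t-\theta_{t_0}$ into its drift and its martingale part. This gives

$$\sum_I\mathbb EA_I^2\le2n^2\eta^2\sum_{t<K}\mathbb E|\nabla L(\theta_t)|^2+2n\nu^2 .$$

By smoothness,

$$\mathbb EL(\theta_{t+1})\le\mathbb EL(\theta_t)-\frac\eta2\mathbb E|\nabla L(\theta_t)|^2+\frac{\beta\eta^2\sigma^2}{2b},$$

so $\eta\sum_{t<K}\mathbb E|\nabla L(\theta_t)|^2\le2\Delta+\beta\nu^2$. As $n\eta\le1/(4\beta)\le\tau$, we obtain

$$\sum_I\mathbb EA_I^2\le2n\big(2\tau\Delta+\tfrac54\nu^2\big)\le\tfrac52nR^2 .$$

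With (3), this proves the error bound.

For the last claim take $n=\max\{1,\lfloor\varepsilon/(5\eta\beta)\rfloor\}$. If $n=1$, the algorithm is SGD itself and $K=O(\beta\tau/\varepsilon)$. Otherwise the error is at most $\varepsilon R$, and the number of steps is $2\lceil K/n\rceil=O(\min\{K,\beta\tau/\varepsilon\})$. ∎

### A.3 Proof of Proposition 2

If $K<4/\varepsilon^2$, run GD. Otherwise split the iterations into $M=O(\varepsilon^{-2})$ windows $I_m$ with $h_m:=\eta|I_m|\le\varepsilon^2\tau/4$. Let $X_0=\theta_0$, and let $X_{m+1}$ minimize $L(X)+|X-X_m|^2/(2h_m)$. Then $X_{m+1}=X_m-h_m\nabla L(X_{m+1})$.

Move from $X_m$ to $X_{m+1}$ in $|I_m|$ equ al increments $-\eta\nabla L(X_{m+1})$. For each point $\theta'$ on the way, $\theta'-X_{m+1}$ is a nonnegative multiple of $\nabla L(X_{m+1})$. Thus

$$\mathcal B(\theta',X_{m+1})\le L(\theta')-L(X_{m+1})\le L(X_m)-L(X_{m+1}).$$

Lemma 1, applied at every iteration, gives

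$$|X_M-\theta_K^{\rm gd}|^2\le2\sum_mh_m\big(L(X_m)-L(X_{m+1})\big)\le\varepsilon^2R^2/4 .$$

Proximal maps are nonexpansive, so it suffices to solve each subproblem to within distance $\varepsilon R/(2M)$. Since $|X_{m+1}-X_m|^2\le2h_m\Delta\le R^2$, the center of each computed subproblem is within $2R$ of its solution. Restarted Nesterov acceleration halves the distance to the solution in $O(\sqrt{1+\beta h_m})$ steps [15]. Multiplying by $M$ and by $O(\log(2/\varepsilon))$ gives the stated count. The bound on $\operatorname{err}$ follows from Proposition 1. ∎

### A.4 Proof of Theorem 2

Dividing the losses by $\beta$ and multiplying $\eta$ by $\beta$ preserves the iterates, $\beta\tau$, $\nu$ and $R$. We therefore take $\beta=1$. Set $\lambda=1/20000$, assume $\varepsilon\le\lambda/10$, and let

$$p=\Big\lfloor\min\Big\{\frac{\lambda}{10\varepsilon},\frac1\eta\Big\}\Big\rfloor\ge1,\qquad k=\lceil C_0\tau^2p^4\rceil,\qquad a=1-\frac\eta2 ,$$

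where $C_0$ is a large absolute constant. We show that $Q=\lfloor\tau p/4900\rfloor$ steps do not suffice. This proves the theorem, because $\tau p\ge c\min\{K,\tau/\varepsilon\}$.

**Step 1: a feature map.** For $x\in\mathbb R^k$ define

$$\pi(x)=\frac{(2x,\ 1-|x|^2)}{1+|x|^2},\qquad \phi(x)=\pi(x)^{\otimes p}\in\mathbb R^m,\quad m=(k+1)^p .$$

Both are unit vectors. Let primes denote derivatives along a line traversed at unit speed. With $\omega=1/(1+|x|^2)$ we have $\pi=2\omega\,(x,1)-(0,1)$, $|\omega'|\le1$ and $|\omega''|\le6\omega^2$. Differentiation gives $|\pi'|=2\omega\le2$ and $|\pi''|\le16$.

Since $\langle\pi,\pi'\rangle=0$, the $p$ terms of $\phi'$ are orthogonal. So are the $\binom p2$ distinct terms of $\phi''$ that contain two factors $\pi'$. Hence

$$|\phi'|\le2\sqrt p,\qquad|\phi''|\le16p+8\tbinom p2^{1/2}\le22p . \tag{4}$$

**Step 2: a convex function of a vector and a matrix.** In the space of pairs of a vector in $\mathbb R^m$ and a symmetric $m\times m$ matrix, consider the closed convex set

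$$\mathcal C=\{(z,-Z):\ |z|\le1,\ Z\succeq zz^T\},$$

and the function

$$F(w)=\max_{w'\in\mathcal C}\big\{\langle w',w\rangle-\tfrac12|w'|^2\big\}=\tfrac12|w|^2-\tfrac12\operatorname{dist}(w,\mathcal C)^2 .$$

It is convex and nonnegative. Its gradient is the projection onto $\mathcal C$, which is monotone and 1-Lipschitz.

Let $\phi$ be a unit vector and $M\succeq0$. For fixed $z$ the best choice of $Z$ is $zz^T$, so

$$F(3\phi,M)=\max_{|z|\le1}\big\{3\langle z,\phi\rangle-\tfrac12|z|^2-\tfrac12|z|^4-\langle z,Mz\rangle\big\}.$$

The first three terms form a 1-strongly concave function of $z$, whose global maximum is $2$, attained at $z=\phi$. Also $\langle z,Mz\rangle\ge\langle\phi,M\phi\rangle+2\langle M\phi,z-\phi\rangle$. It follows that

$$F(3\phi,0)=2,\qquad\nabla F(3\phi,0)=(\phi,-\phi\phi^T),\qquad F(3\phi,M)\le2-\langle\phi,M\phi\rangle+2|M\phi|^2 . \tag{5}$$

**Step 3: the problem.** The parameter is $\theta=(x,Y)$, with $x\in\mathbb R^k$ and $Y$ a symmetric $m\times m$ matrix. Put

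$$L(x,Y)=\frac{|x|^2}4+\frac\lambda pF\big(3\phi(x),\sqrt p\,Y\big).$$

There are $N=2k$ examples, with losses $L(\theta)\pm\sigma x_i$ for $i=1,\dots,k$. We choose $\sigma$ so that $\eta^2\sigma^2/b=1-a^2$. The initial point has $Y_0=0$, and $x_0$ is the first basis vector.

We check convexity and smoothness along a line with unit velocity $(v_x,v_Y)$. Let $\Psi=(3\phi(x),\sqrt pY)$. The derivative of $F(\Psi)$ along the line is Lipschitz, and almost everywhere

$$F(\Psi)''=\langle(\nabla F(\Psi))',\Psi'\rangle+\langle\nabla F(\Psi),\Psi''\rangle .$$

By (4), the first term lies between $0$ and $|\Psi'|^2\le36p$. The second has absolute value at most $66p|v_x|^2$, because the vector part of $\nabla F$ has norm at most one. Hence

$$0\le(\tfrac12-66\lambda)|v_x|^2\le L''\le\tfrac12+102\lambda\le1 .$$

So all the losses are convex and 1-smooth. Moreover $\Delta\le L(\theta_0)\le1/2$ and $3\tau/4\le\nu^2\le\tau$. Thus $R^2\le2\tau$ and $R\le2\nu$.

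**Step 4: span methods output matrices of low rank.** Let $P$ be the orthogonal projection onto a subspace of $\mathbb R^m$. The map $\Pi(v,M)=(Pv,PMP)$ is an orthogonal projection and sends $\mathcal C$ into itself. If $\Pi w=w$, then $\Pi\nabla F(w)$ is a point of $\mathcal C$ at least as close to $w$ as $\nabla F(w)$. By uniqueness of the nearest point, $\Pi\nabla F(w)=\nabla F(w)$.

Let $(x^j,Y^j)$, $j=1,2,\dots$, be the queries of a span method. By induction, the matrix parts of all gradients received in the first $j$ steps have range in $\operatorname{span}\{\phi(x^1),\dots,\phi(x^j)\}$. After at most $Q$ steps the output therefore has a matrix part of rank at most $Q$. The 1-Lipschitz function

$$f(x,Y)=\min_{\operatorname{rank}Y'\le Q}|Y-Y'|$$

vanishes at the output. It remains to bound $\mathbb Ef(\theta_K)$ from below.

**Step 5: comparison of SGD with an explicit process.** On this problem SGD is

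$$\theta_{t+1}=\theta_t-\eta\nabla L(\theta_t)+(\zeta_t,0),$$

where $\zeta_t$ is $\eta\sigma/b$ times a sum of $b$ independent uniform signed basis vectors. With the same noise, define $\bar x_0=x_0$ and

$$\bar x_{t+1}=a\bar x_t+\zeta_t,\qquad\phi_t=\phi(\bar x_t),\qquad S_t=\eta\sum_{s<t}\phi_s\phi_s^T,\qquad\bar\theta_t=\Big(\bar x_t,\frac{\lambda}{\sqrt p}S_t\Big).$$

Let $q_t=(\bar x_t,0)$. By (5), $\nabla L(q_t)=(\bar x_t/2,\,-\lambda\phi_t\phi_t^T/\sqrt p)$. Hence $\bar\theta_{t+1}=\bar\theta_t-\eta\nabla L(q_t)+(\zeta_t,0)$. The last part of (5), with $M=\lambda S_t$, gives

$$\mathcal B(\bar\theta_t,q_t)\le\frac{2\lambda^3}{p}|S_t\phi_t|^2 .$$

The noise cancels in $\theta_t-\bar\theta_t$, and $0\preceq S_t\preceq S_K$. So Lemma 1 yields

$$|\theta_K-\bar\theta_K|^2\le\frac{4\lambda^3\tau}{p}\,\|S_K\|_{\rm op}^2 . \tag{6}$$

**Step 6: the spectrum of $S_K$.** The nonzero eigenvalues of $S_K$ are those of the $K\times K$ matrix

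$$\Gamma_{st}=\eta\,\langle\pi(\bar x_s),\pi(\bar x_t)\rangle^p .$$

We compare it with $\bar\Gamma_{st}=\eta\,a^{p|t-s|}$.

Write $\bar x_t=\sum_\alpha c_{t\alpha}\xi_\alpha$, where the unit vectors $\xi_\alpha$ are $x_0$ and the sampled signed basis vectors. The coefficients are deterministic and satisfy $\sum_\alpha c_{s\alpha}c_{t\alpha}=a^{|t-s|}$. The variables $\langle\xi_\alpha,\xi_{\alpha'}\rangle$ with $\alpha<\alpha'$ are centered and uncorrelated, with variance $1/k$. Hence, for all $s$ and $t$,

$$\mathbb E\big(\langle\bar x_s,\bar x_t\rangle-a^{|t-s|}\big)^2\le2/k .$$

Now

$$\langle\pi(x),\pi(x')\rangle=\frac{4\langle x,x'\rangle+(1-|x|^2)(1-|x'|^2)}{(1+|x|^2)(1+|x'|^2)} .$$

This expression lies in $[-1,1]$ and equals $\langle x,x'\rangle$ for unit vectors. It is $C$-Lipschitz in $(|x|^2,|x'|^2,\langle x,x'\rangle)$ when these three numbers are at most $2$ in absolute value. The $p$-th power is $p$-Lipschitz on $[-1,1]$. Thus $\mathbb E|\Gamma-\bar\Gamma|^2\le C\tau^2p^2/k$. For $C_0$ large, Markov's inequality gives, with probability at least $0.9$,

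$$|\Gamma-\bar\Gamma|\le\frac1{10p}\le0.1\sqrt{\tau/p}. \tag{7}$$

Since $p\eta\le1$, we have $1-p\eta/2\le a^p\le1-p\eta/3$. The row sums of $\bar\Gamma$ are therefore at most $6/p$, and so $\|\bar\Gamma\|_{\rm op}\le6/p$.

Since $K\ge1/\eta$, each row has at least $1/(p\eta)$ entries with $|t-s|\le1/(p\eta)$. Each of these entries is at least $\eta/2$, and so $|\bar\Gamma|^2\ge\tau/(4p)$. On the event (7) we conclude that

$$\|S_K\|_{\rm op}\le7/p,\qquad|S_K|\ge0.4\sqrt{\tau/p}.$$

**Step 7: conclusion.** Work on the event (7). By the Eckart–Young theorem, the distance from $S_K$ to the matrices of rank at most $Q$ is at least

$$|S_K|-\sqrt Q\,\|S_K\|_{\rm op}\ge0.3\sqrt{\tau/p}.$$

Thus $f(\bar\theta_K)\ge0.3\lambda\sqrt\tau/p$. By (6),

$$|\theta_K-\bar\theta_K|\le14\lambda^{3/2}\sqrt\tau\,p^{-3/2}\le0.1\lambda\sqrt\tau/p .$$

The event has probability at least $0.9$ and $f\ge0$. Using $R\le\sqrt{2\tau}$ and $p\le\lambda/(10\varepsilon)$, we obtain

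$$\operatorname{err}(\hat\theta)\ge\mathbb Ef(\theta_K)\ge0.18\,\lambda\sqrt\tau/p>\varepsilon R .\qquad∎$$

### A.5 Proof of Theorem 3

Again take $\beta=1$. Choose $k=\lceil C_0\Lambda\rceil$ with $C_0$ so large that $(29/32)^k\le(\varepsilon/\tau)^2/100$. For an absolute constant $C_1\ge1$ fixed below, put

$$n=\lceil C_1\varepsilon\Lambda^5/\eta\rceil,\qquad h=n\eta,\qquad T=\lfloor K/n\rfloor,\qquad r=\lfloor T/10\rfloor .$$

If the constant $c$ in the hypothesis is small enough, then $\varepsilon\le h\le\max\{\eta,2C_1\varepsilon\Lambda^5\}\le1$. Hence $20\le T\le\tau/\varepsilon$ and $r\ge\tau/(40h)$. It suffices to treat methods with $Q\le r/20$ steps. Set

$$s=\frac{\sqrt h}4,\qquad w=\frac s{1000k},\qquad h_0=\frac{w^2}{1000k},\qquad\lambda=\frac1{150},\qquad\gamma=\lambda wh_0,\qquad a=1-\frac\eta2 .$$

**Step 1: the problem.** Partition $\mathbb R^k$ into a grid of half-open cubes of side $s$, with a uniformly random shift. The *depth* of a point is its distance to the boundary of its cube. The *core* of a cube is the set of its points of depth at least $2w$.

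Give each cube an independent uniform label in $\{1,\dots,r\}$, and define

$$g_j(x)=\sum_{\text{cubes }\square\text{ with label }j}\Big(1-\frac{\operatorname{dist}(x,\operatorname{core}\square)^2}{w^2}\Big)_+^2 .$$

Each summand is supported at depth at least $w$ in its own cube. So, near any point, only the $g_j$ that carries the label of that point's cube can be nonzero. Along a unit-speed line, the squared distance to a convex set has second derivative in $[0,2]$ almost everywhere. It follows that $|g_j'|\le2/w$ and $-4/w^2\le g_j''\le8/w^2$.

Independently, draw a uniformly random orthonormal family $u_1,\dots,u_r\in\mathbb R^{D'}$. Let $H(v)=\int_0^v\min\{1,t_+\}\,dt$. For $\theta=(x,y)\in\mathbb R^k\times\mathbb R^{D'}$ put

$$L(x,y)=\frac{|x|^2}4+\lambda w^2\sum_{j=1}^rH\Big(3g_j(x)-1-\frac{\langle u_j,y\rangle}w\Big). \tag{8}$$

The $N=2^k$ examples have losses $L(\theta)+\sqrt{b/\eta}\,\langle\xi,x\rangle$ for $\xi\in\{\pm1\}^k$, and $\theta_0=0$.

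Since $0\le H',H''\le1$, the second derivative along a line with unit velocity $(v_x,v_y)$ satisfies, almost everywhere,

$$0\le(\tfrac12-12\lambda)|v_x|^2\le L''\le\tfrac12+(49+24)\lambda\le1 .$$

So the losses are convex and 1-smooth. Also $\Delta\le1/2$ and $\nu^2=k\tau$, which gives $R^2\le2k\tau$.

The test loss is

$$f(x,y)=\frac1r\sum_{j=1}^r\min\Big\{1,\Big(1-\frac{\langle u_j,y\rangle}\gamma\Big)_+\Big\}.$$

Its Lipschitz constant is at most $1/(\gamma\sqrt r)$. From the definitions,

$$\gamma\sqrt r\ge c'hk^{-4}\sqrt\tau\ge c''hk^{-9/2}R$$

for absolute constants $c',c''$. Since $h\ge C_1\varepsilon\Lambda^5$, we can fix $C_1$ so that $\gamma\sqrt r\ge\varepsilon R$.

**Step 2: SGD visits many cores.** The SGD noise $\zeta_t$ acts only on $x$. Its coordinates are independent Rademacher sums of variance $\eta$. Let $\bar x_0=0$ and $\bar x_{t+1}=a\bar x_t+\zeta_t$. This process is independent of the shift and the labels, and its coordinates have second moment at most $2$.

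The second term of (8) has $x$-gradient of norm at most $6\lambda w$. Hence, for all $t$,

$$|x_t-\bar x_t|\le\frac{6\lambda w\eta}{1-a}\le w . \tag{9}$$

Consider the checkpoints $t_m=mn$ for $m=0,\dots,T-1$. Call $t_m$ *good* if both of the following hold:

- $\bar x_{t_m}$ has depth at least $4w$;
- $\|\bar x_t-\bar x_{t_m}\|_\infty\le w$ whenever $0\le\eta(t-t_m)\le h_0$.

Because of the random shift, the first condition fails with probability at most $8wk/s=0.008$. By Doob's inequality, the largest displacement of one coordinate over the stated times has second moment at most $8h_0+h_0^2\le9h_0$. So the second condition fails with probability at most $9kh_0/w^2=0.009$. By Markov's inequality, at least half of the checkpoints are good, except with probability $0.034$.

We next show that the checkpoints lie in different cubes. Fix $m<m'$ and condition on the noise before time $t_{m'}-n$. Each coordinate of $\bar x_{t_{m'}}-\bar x_{t_m}$ is then a constant plus a Rademacher sum of variance

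$$\eta\sum_{l<n}a^{2l}\ge h/4=4s^2 ,$$

and the $k$ sums are independent. The fourth moment of a Rademacher sum is at most three times its squared variance. By symmetry and the Paley–Zygmund inequality, each coordinate has absolute value at least $s$ with probability at least $3/32$. A union bound shows that the $T$ points $\bar x_{t_m}$ lie in distinct cubes, except with probability $T^2(29/32)^k\le0.01$.

**Step 3: SGD has small test loss.** Each $\langle u_j,y_t\rangle$ is nondecreasing in $t$. While it is at most $w$, it increases by $\eta\lambda w$ at every iteration in which $x_t$ lies in a core with label $j$.

By (9), a good checkpoint keeps $x_t$ in one core for at least $h_0/\eta$ iterations. These occur before time $K$, since $h_0<h$. If that core has label $j$, then $\langle u_j,y_K\rangle\ge\min\{w,\lambda wh_0\}=\gamma$.

Given at least $T/2\ge5r$ good checkpoints in distinct cubes, a fixed label is missed by all of them with probability at most $e^{-5}$. Therefore

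$$\mathbb Ef(\theta_K)\le0.034+0.01+e^{-5}\le0.1 .$$

**Step 4: a method with few steps has large test loss.** Reveal the shift and the labels to the method in advance. Run it against the following modified oracle. A query $(x,y)$ *opens* the label $j$ of the cube that contains $x$, and the method is told $u_j$. The query is answered using the losses in which the sum in (8) is restricted to the labels opened so far.

In this run, each query and the output are determined by the method's randomness, the grid, the labels and the vectors already opened. Given these, each unopened $u_j$ is uniform on the unit sphere of a subspace of dimension at least $D'-r$. So the $y$-part of that query or output satisfies

$$\mathbb P\big(|\langle u_j,y\rangle|\ge\gamma/10\big)\le\frac{100\rho^2}{\gamma^2(D'-r)} .$$

Take $D'$ so large that, with probability at least $0.99$, none of these at most $(Q+1)r$ events occurs.

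In that case every omitted term of (8) vanishes on a neighborhood of the query, because $g_j=0$ there and $|\langle u_j,y\rangle|<w$. By induction, the modified run coincides with the true run. At least $0.95r$ labels are unopened at the end, and each has ramp loss at least $0.9$ at the output. Hence

$$\mathbb Ef(\hat\theta)\ge0.99\cdot0.95\cdot0.9>0.8 .\qquad∎$$
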